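# On the smoothed complexity of the block nonlinear Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract**

With three or more blocks, the minimization version of the block nonlinear Gauss-Seidel (GS) method can cycle forever away from the critical points, so it has no worst-case complexity bound on nonconvex problems. We prove that its smoothed complexity on unconstrained problems is polynomial. Suppose that the objective has a Lipschitz gradient, and add to it, once, a random quadratic function whose coefficients are independent, bounded, and have bounded densities. With high probability, every GS sequence that stays in a prescribed cube has at most $P\varepsilon^{-2}$ iterates with gradient norm above $\varepsilon$. Here $P$ is polynomial in the dimension, the smoothness constants, the size of the cube, the density bound and $\log(1/\varepsilon)$, and its degree does not depend on the number of blocks. No convexity, uniqueness of block minimizers or proximal term is needed. The bound extends to convex constraints if one block, containing a fixed fraction of the variables, is unconstrained. We also show that it fails under box constraints, and for diagonal perturbations: in both cases three blocks can require exponentially many iterations from a starting point that depends on the perturbation.

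## 1. Introduction

We are concerned with the problem

$$\text{minimize } F(x)\qquad\text{subject to } x\in X=X_1\times\dots\times X_m\subseteq R^n, \tag{1}$$

where $F$ is continuously differentiable and each $X_i\subseteq R^{n_i}$ is nonempty, closed and convex. The block nonlinear Gauss-Seidel (GS) method visits the blocks in cyclic order and sets

$$x_i^{k+1}\in\arg\min_{y_i\in X_i}F(x_1^{k+1},\dots,x_{i-1}^{k+1},y_i,x_{i+1}^k,\dots,x_m^k). \tag{2}$$

Powell [12] showed that, already for three unconstrained scalar variables, (2) can produce a bounded sequence with no critical limit point. Grippo and Sciandrone [7] proved that limit points are critical in four situations: when $m=2$, when $F$ is strictly pseudoconvex in $m-2$ blocks, when $F$ is pseudoconvex with compact level sets, and when proximal terms are added to (2). Other convergence results assume uniqueness of the block minimizers [14], [11]. Rates are known for convex problems [8], and for nonconvex problems when the steps are controlled by blockwise strong convexity, proximal terms or a trust region (see e.g. [16], [9]).

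These results do not cover the unmodified method on a general nonconvex problem with $m\ge3$. Wright [15] observes that the cycle in Powell's best known example disappears under small perturbations. However, a broken cycle may still be followed for a very long time. We therefore ask whether a small random perturbation of an arbitrary objective makes the method *efficient*. This is the question of smoothed analysis, introduced by Spielman and Teng [13].

We take

$$F(x)=f(x)+\tfrac12x^TQx+v^Tx, \tag{3}$$

where $f$ is arbitrary, with gradient bounded by $L$ and $L$-Lipschitz on the region of interest. The entries of $v$ and of the upper triangle of the symmetric matrix $Q$ are independent, lie in $[-1,1]$, and have densities bounded by $\phi$. For instance, they may be uniform on $[-\sigma,\sigma]$, with $\phi=1/(2\sigma)$. The perturbation is drawn once, and in general it does not make the subproblems convex.

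Our main result (Theorem 6.1) is the following. If $X=R^n$, then with probability at least $1-2^{-n}$ every GS sequence contained in $[-R,R]^n$ has at most

$$\big(n+L+R+\phi+\log(1/\varepsilon)\big)^{C}\,\varepsilon^{-2}$$

iterates with $\|\nabla F(x^k)\|>\varepsilon$, where $C$ is an absolute constant. The bound holds simultaneously for all starting points and all choices of minimizers in (2). It extends to convex constraints when one block with at least $\beta n$ variables is unconstrained, and $C$ then depends on $\beta$.

We also show (Theorem 7.1) that, from a worst-case starting point, three blocks can require $2^{cn}$ iterations

(i) under box constraints, whatever the perturbation (3) with entries in $[-1,1]$;

(ii) without constraints, if $Q$ is diagonal.

The mechanism behind the upper bound is that a long step in one block disturbs, through $Q$, the optimality of the other blocks, and restoring it decreases $F$. The function $f$ might cancel this effect at some points. We show that it is very unlikely to do so in a fixed fraction of the coordinates at once.

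The general plan, which compares the number of possible short stretches of a run with the probability that one of them makes little progress, comes from the smoothed analysis of discrete local search. The closest works are those on the $k$-means method [2] and on local maximum cut [6], [1], and the bounded density model is that of [3]. In our setting the states form a continuum and $f$ has no algebraic structure. One sweep gives only as many conditions as it has unknowns, and the main work is to obtain a surplus proportional to $n$. Generic properties of perturbed problems are studied in [5], and smoothed bounds for other continuous methods in [4]. We know of no earlier polynomial smoothed bound for (2) on general nonconvex functions with $m\geq3$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm, or for the cardinality of a set. Subscripts refer to blocks, as in $x_i$, $\nabla_iF$ and $Q_{ii}$. Scalar entries are written $x(j)$ and $Q(l,j)$, and $B_i$ is the set of scalar indices of block $i$. Block $i$ is *free* if $X_i=R^{n_i}$. With $\Pi$ the Euclidean projection onto $X$, we set

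$$r(x)=x-\Pi(x-\nabla F(x)).$$

A point $x\in X$ is critical for (1) exactly when $r(x)=0$. For a free block, $r_i=\nabla_iF$. All constants implied by $O(\cdot)$ are absolute.

## 2. The method and the random model

We consider the following scheme, applied to the function (3).

**GS Method**

**Data.** $x^0\in X$.

**Step 0.** Put $w^0=x^0$ and $t=1$.

**Step 1.** Let $i\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$. Obtain $w^t$ from $w^{t-1}$ by replacing block $i$ with any global minimizer of $F$ over $X_i$, the other blocks being fixed.

**Step 2.** If $t=km$, put $x^k=w^t$. Increase $t$ by one and return to Step 1. □

The following assumptions are in force in Sections 2–6.

**Assumption 1.** *The function $f$ is continuously differentiable. There are $L,R\ge1$ such that, on the cube $|x|\le R+1$, we have $\|\nabla f\|\le L$ and $\nabla f$ is Lipschitz with constant $L$.*

**Assumption 2.** *The matrix $Q$ is symmetric. The coefficients $Q(l,j)$, $l\le j$, and $v(l)$ are independent, take values in $[-1,1]$, and have densities bounded by $\phi$.*

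A *run* is any infinite sequence generated by the method with $|x^k|\le R$ for all $k$. For example, the method produces a run whenever the level set $\{x\in X:F(x)\le F(x^0)\}$ lies in this cube. In a run we also have $|w^t|\le R$. The *length* of step $t$ is $|d^t|$, where $d^t=w^t-w^{t-1}$.

Put $L_1=L+n^2(R+2)$. On the cube of Assumption 1, this number bounds both the norm and the Lipschitz constant of $\nabla F$, and $r$ is Lipschitz with constant $2+L_1$.

Given $\delta>0$, we call step $t$ *quiet* if $\|r_i(w^{t-1})\|\le\delta$, where $i$ is the block that it updates. A quiet step may be long, as happens in Powell's example.

**Proposition 2.1.** *If step $t$ of a run updates block $i$, then*

$$r_i(w^t)=0,\qquad F(w^{t-1})-F(w^t)\ge\frac{\|r_i(w^{t-1})\|^2}{2L_1}. \tag{4}$$

*Consequently, at most $4\sqrt n\,RL_1^2/\delta^2$ steps of a run are not quiet.*

**Proof.** The equality is the optimality condition of the subproblem. Let $p=-r_i(w^{t-1})$. By the properties of the projection,

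$$w_i^{t-1}+p\in X_i,\qquad \nabla_iF(w^{t-1})^Tp\le-\|p\|^2,\qquad\|p\|\le L_1.$$

The displacement $p/L_1$ in block $i$ is therefore feasible, stays in the cube $|x|\le R+1$, and reduces $F$ by at least $\|p\|^2/(2L_1)$. The minimizer does at least as well. The last assertion follows because the total decrease along a run is at most $2\sqrt n\,RL_1$. ∎

Our probability estimates rest on the following elementary fact.

**Proposition 2.2.** *Let $\xi_1,\dots,\xi_p$ be distinct coefficients from Assumption 2, let $c_1,\dots,c_p$ be nonzero constants, and let $\tau>0$. For each $k$, let $g_k$ be a Borel function of the coefficients that does not depend on $\xi_k,\dots,\xi_p$. Conditionally on the coefficients other than $\xi_1,\dots,\xi_p$, the probability that*

$$|c_k\xi_k+g_k|\le\tau,\qquad k=1,\dots,p,$$

*is at most $\prod_k(2\phi\tau/|c_k|)$.*

**Proof.** Only the last inequality involves $\xi_p$, and it confines $\xi_p$ to an interval of length $2\tau/|c_p|$. Integrate with respect to $\xi_p$, and repeat with $\xi_{p-1},\dots,\xi_1$. ∎

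We call $\xi_k$ the *pivot* of the $k$-th inequality.

## 3. Preliminary results

In Sections 3–5 we fix $0<\delta\le1/(2n)$ and set

$$\Lambda=n+L+R+\phi+\log(1/\delta),\qquad\tau=5n^2L_1\delta\le\Lambda^{O(1)}\delta.$$

A *sweep* consists of $m$ consecutive steps and may begin at any block. We prove each estimate for one choice of the first block, and renumber the blocks cyclically so that it is block 1. Allowing all $m$ choices multiplies a failure probability by at most $m\le\Lambda$, which our bounds absorb.

We describe quiet sweeps by points of the finite set

$$Z=\{z\in\delta\mathbb Z^n:\ |z|\le R+L_1+1,\ |\Pi z|\le R+1\},\qquad|Z|\le\Lambda^{O(n)}\delta^{-n}.$$

Following Minty [10], we let $z$ represent both the feasible point $\Pi z$ and the normal vector $z-\Pi z$. With a pair $(z,z')\in Z^2$ we associate

$$a=\Pi z,\qquad b=\Pi z',\qquad u^i=(b_1,\dots,b_i,a_{i+1},\dots,a_m),\quad i=0,\dots,m.$$

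Let $[\,\cdot\,]$ denote coordinatewise rounding to a nearest multiple of $\delta$, with a fixed rule for ties. Consider a sweep of quiet steps through the points $\bar a=\bar u^0,\bar u^1,\dots,\bar u^m=\bar b$ of a run. Its *code* is the pair $(z,z')$ given by

$$\begin{array}{lll}z_i=[\bar a_i],&z_i'=[\bar b_i]&\text{if block $i$ is free},\\[2pt] z_i=[\bar a_i-\nabla_iF(\bar u^{i-1})],\quad&z_i'=[\bar b_i-\nabla_iF(\bar u^i)]\quad&\text{otherwise}.\end{array}$$

**Proposition 3.1.** *The code belongs to $Z^2$, and $|a-\bar a|$ and $|b-\bar b|$ are at most $2n\delta$. Moreover, for $i=1,\dots,m$,*

$$|\nabla_iF(u^{i-1})+z_i-a_i|\le\tau, \tag{5}$$

$$|\nabla_iF(u^i)+z_i'-b_i|\le\tau. \tag{6}$$

**Proof.** Suppose that block $i$ is not free. The projection of $\bar a_i-\nabla_iF(\bar u^{i-1})$ onto $X_i$ is $\bar a_i-r_i(\bar u^{i-1})$. Since the step is quiet and projections are nonexpansive,

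$$|a_i-\bar a_i|\le\delta+\tfrac12\sqrt n\,\delta\le2n\delta,\qquad|\nabla_iF(\bar u^{i-1})+z_i-a_i|\le\tfrac12\delta+2n\delta.$$

For a free block the same bounds are immediate, because $z_i=a_i$. The equality in (4) gives the corresponding bounds for $b_i$ and $z_i'$. As $2n\delta\le1$, the code lies in $Z^2$. Finally, replacing $\bar u^i$ by $u^i$ changes the gradient by at most $2n^{3/2}L_1\delta$, which gives (5) and (6). ∎

Subtracting (5) from (6), we obtain

$$\big|Q_{ii}(b_i-a_i)+\nabla_if(u^i)-\nabla_if(u^{i-1})+(z_i'-z_i)-(b_i-a_i)\big|\le2\tau. \tag{7}$$

We call a pair in $Z^2$ *admissible* if it satisfies (7) for all $i$. Every code is admissible. Whether a given pair is admissible depends only on the diagonal blocks $Q_{11},\dots,Q_{mm}$.

The next proposition shows that, on average, few pairs with a given first member are admissible. The bound depends on $\delta$ only through $\log(1/\delta)$.

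**Proposition 3.2.** *For every $z\in Z$,*

$$\sum_{z'\in Z}\Pr\{(z,z')\text{ is admissible}\}\le\Lambda^{O(n)}.$$

*In particular, the expected number of admissible pairs is at most $\Lambda^{O(n)}\delta^{-n}$.*

**Proof.** Fix $(z,z')$ and write $|z_i'-z_i|=k_i\delta$. We claim that (7) holds for block $i$ with probability at most

$$\Lambda^{O(n_i)}(1+k_i)^{-n_i}. \tag{8}$$

This is trivial if $k_i\delta\le4\tau$, so assume $k_i\delta>4\tau$. Inequality (7) implies

$$k_i\delta\le2\tau+(n+\sqrt nL+1)|b_i-a_i|.$$

Hence either (7) is impossible, or there is $j\in B_i$ with $|b(j)-a(j)|\ge k_i\delta/\Lambda^{O(1)}$. In the latter case, use $Q(l,j)$ as the pivot of row $l\in B_i$ of (7), and place row $j$ last. A row $l\ne j$ contains no pivot other than its own. Thus Proposition 2.2 applies and gives (8).

The events (7) for different blocks are independent. The number of lattice vectors $z_i'$ with $k_i=k$ is at most $2n_i(2k+1)^{n_i-1}$, and $k\le\Lambda^{O(1)}/\delta$. The sum of (8) over $z_i'$ is therefore at most

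$$\Lambda^{O(n_i)}\sum_{0\le k\le\Lambda^{O(1)}/\delta}\frac1{1+k}\le\Lambda^{O(n_i)}.$$

Multiplication over the blocks completes the proof. ∎

With the entries of $v$ as pivots, the $n$ scalar inequalities (6) have probability at most $\Lambda^{O(n)}\delta^n$. This cancels the factor $\delta^{-n}$ in Proposition 3.2. To overcome the remaining factor $\Lambda^{O(n)}$, we use the off-diagonal blocks of $Q$.

## 4. The case of a large free block

A free block has zero gradient just after an update, and a small gradient just before the next one if that step is quiet. This restricts the steps taken in between.

**Proposition 4.1.** *Suppose that block $i^*$ is free, and let $N\ge8n$. Except with probability at most $\Lambda^{O(n)}N^{-n_{i^*}}$, every run has the following property. If $m+1$ consecutive steps are quiet, and the first and the last update block $i^*$, then each of the others has length at most $N\delta$.*

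**Proof.** Renumber the blocks so that $i^*=1$. Suppose that the property fails, and let $(z,z')$ be the code of the first $m$ steps. By Proposition 3.1, there is $j\notin B_1$ such that

$$|b(j)-a(j)|\ge N\delta-4n\delta\ge N\delta/2. \tag{9}$$

The last step is quiet, so $\|\nabla_1F(\bar b)\|\le\delta$, and hence $|\nabla_1F(b)|\le\tau$. Since $z_1'=b_1$, subtraction of (6) for $i=1$ gives

$$\Big|\sum_{i>1}Q_{1i}(b_i-a_i)+\nabla_1f(b)-\nabla_1f(u^1)\Big|\le2\tau. \tag{10}$$

Now fix any pair in $Z^2$ that satisfies (9) for some $j\notin B_1$, choose one such $j$, and condition on the diagonal blocks of $Q$. Apply Proposition 2.2 first to the rows of (10), with pivots $Q(l,j)$, $l\in B_1$, and then to all the rows of (6), with pivots $v(l)$. The conditional probability that (10) and (6) both hold is at most

$$\Lambda^{O(n)}N^{-n_1}\delta^n.$$

We sum over the admissible pairs and take expectations. The assertion follows from Proposition 3.2. ∎

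## 5. The case of small blocks

In this section we assume that

$$X=R^n,\qquad n_i\le n/20\quad\text{for all }i. \tag{11}$$

In particular $n\ge20$. One block now supplies too few conditions. A second sweep supplies about $n$ more, but it also introduces $n$ new unknowns.

We therefore compare the displacements of two consecutive sweeps. If they are nearly proportional on many coordinates, the number of new unknowns drops. Otherwise a third sweep gives further independent conditions, and we show that it adds little to the number of cases.

**Proposition 5.1.** *Assume (11). Let $H\ge16$ be such that $D=H\delta\le16R$. Except with probability at most $\Lambda^{O(n)}H^{-n/20}$, no run contains $3m$ consecutive quiet steps, all of length at most $D$, whose $m$-th step has length at least $D/8$.*

**Proof.** Renumber the blocks so that the first step updates block 1. Let $I=B_1\cup\dots\cup B_s$, where $s$ is the least index for which $|I|\ge n/2$, and let $J=B_{s+1}\cup\dots\cup B_{m-1}$. By (11),

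$$|I|\ge n/2,\qquad|J|\ge2n/5,\qquad|I|+|J|\ge19n/20. \tag{12}$$

Suppose that the $3m$ steps exist. Let $y^0,y^1,y^2,y^3\in Z$ be the roundings of the points reached after $0,m,2m,3m$ of them. The three sweeps have codes $(y^{k-1},y^k)$, so these pairs are admissible. Put $p=y^1-y^0$ and $q=y^2-y^1$, and let $j$ be the first index in $B_m$ that maximizes $|p(j)|$. Since $\delta\le D/16$,

$$|y^k-y^{k-1}|\le2D\quad(k=1,2,3),\qquad|p(j)|\ge D/16. \tag{13}$$

Set $\alpha=q(j)/p(j)$, so that $|\alpha|\le32$.

Let $u^{k,i}=(y_1^k,\dots,y_i^k,y_{i+1}^{k-1},\dots,y_m^{k-1})$. For $l\in B_i$ and $k=1,2$, let $G_k(l)$ be entry $l$ of

$$\nabla F(u^{k+1,i-1})-\nabla F(u^{k,i}).$$

Proposition 3.1 gives

$$|\nabla_iF(u^{1,i})|\le\tau\qquad(i=1,\dots,m), \tag{14}$$

$$|G_1(l)|\le2\tau\qquad(l\in I\cup J), \tag{15}$$

$$|G_2(l)-\alpha G_1(l)|\le66\tau\qquad(l\in I). \tag{16}$$

For a fixed quadruple $(y^0,\dots,y^3)$, the quantity $G_k(l)$ is an affine function of row $l$ of $Q$ and does not involve $v$. If $h$ belongs to a later block than $l$, the coefficient of $Q(l,h)$ is $p(h)$ in $G_1(l)$ and $q(h)$ in $G_2(l)$. We divide the quadruples satisfying (13) into two classes.

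*Case 1: $|q(h)-\alpha p(h)|\le\sqrt H\,\delta$ for all $h\in J$.*

We use only (14) and (15). These inequalities are determined by $y^0$, $y^1$ and the entries of $q$ in $I\cup J$.

Given $y^0$ and $y^1$, there are $O(H)$ choices for $q(j)$, and this choice determines $\alpha$. There are then $O(H)$ choices for each entry of $q$ in $I$, and $O(\sqrt H)$ for each entry in $J$. Thus each pair $(y^0,y^1)$ gives at most

$$\Lambda^{O(n)}H^{1+|I|+|J|/2}$$

systems (14), (15).

Use the pivots $Q(l,j)$ in (15), followed by the pivots $v(l)$ in (14). Conditionally on the diagonal blocks, each system has probability at most $\Lambda^{O(n)}H^{-|I|-|J|}\delta^n$. By Proposition 3.2, (12) and $n\ge20$, the probability that Case 1 occurs is at most

$$\Lambda^{O(n)}H^{1-|J|/2}\le\Lambda^{O(n)}H^{-3n/20}.$$

*Case 2: $|q(h)-\alpha p(h)|>\sqrt H\,\delta$ for some $h\in J$.*

Fix the quadruple and one such $h$. Order the inequalities as follows:

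- first (16), with pivots $Q(l,h)$, $l\in I$, whose coefficient is $q(h)-\alpha p(h)$;
- then (15), with pivots $Q(l,j)$, $l\in I\cup J$, whose coefficient is $p(j)$;
- finally (14), with pivots $v(l)$.

These pivots are distinct, also when the symmetry of $Q$ is taken into account. For $l\in I$, the only pivots in row $l$ of $Q$ are $Q(l,h)$ and $Q(l,j)$, and the latter has coefficient $q(j)-\alpha p(j)=0$ in (16). An inequality in (15) contains its own pivot and possibly pivots of the first group, but no others. Proposition 2.2 therefore applies. Conditionally on the diagonal blocks, (14)–(16) have probability at most

$$\Lambda^{O(n)}H^{-|I|/2}H^{-|I|-|J|}\delta^n\le\Lambda^{O(n)}H^{-6n/5}\delta^n. \tag{17}$$

To count the quadruples, we use the fact that each consists of two nearby admissible pairs, $(y^0,y^1)$ and $(y^2,y^3)$. Divide the cube $|x|\le R+1$ into at most $(20R/D)^n$ cubic cells of side at most $D$. For a cell $S$, let $A_S$ be the number of admissible pairs whose first member is within distance $4D$ of $S$ in the maximum norm. By Proposition 3.2, the expectation of $A_S$ is at most $\Lambda^{O(n)}H^n$.

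Call $S$ *crowded* if $A_S>H^{21n/20}$. This event depends only on the diagonal blocks. By Markov's inequality, its probability is at most $\Lambda^{O(n)}H^{-n/20}$.

If $S$ is not crowded, then by (13) at most $A_S^2\le H^{21n/10}$ quadruples with $y^0\in S$ need to be considered. By (17), all such cells together contribute a probability of at most

$$(20R/D)^n\,H^{21n/10}\,\Lambda^{O(n)}H^{-6n/5}\delta^n\le\Lambda^{O(n)}H^{-n/10}.$$

For the crowded cells, note that $y^0\in S$, (13) and (14) imply $|\nabla F(c_S)|\le\Lambda^{O(1)}D$, where $c_S$ is the center of $S$. Conditionally on $Q$, this inequality has probability at most $\Lambda^{O(n)}D^n$. The crowded cells therefore contribute at most

$$(20R/D)^n\,\Lambda^{O(n)}H^{-n/20}D^n\le\Lambda^{O(n)}H^{-n/20}.$$

Adding the three contributions proves the assertion. ∎

We now remove the restriction on the lengths of the neighboring steps. Put

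$$K=\lceil\log_2(2R/\delta)\rceil=O(\Lambda).$$

**Proposition 5.2.** *Assume (11), and let $N\ge8n$. Except with probability at most $\Lambda^{O(n)}N^{-n/20}$, every run has the following property. If $t_0>(K+2)m$ and all steps $t$ with $|t-t_0|\le(K+2)m$ are quiet, then $|d^{t_0}|\le N\delta$.*

**Proof.** Exclude the exceptional events of Proposition 5.1 for all powers of two $H$ in $[4N,16R/\delta]$. There are at most $K+4$ of them, so their union has probability at most $\Lambda^{O(n)}N^{-n/20}$.

Suppose that $|d^{t_0}|>N\delta$. Among the indices with $|t-t_0|\le(K+2)m$, choose $t$ to maximize

$$|d^t|\,2^{-|t-t_0|/m}.$$

The maximum exceeds $N\delta$, and all lengths are at most $2R$. Hence $|t-t_0|<Km$ and $|d^t|>N\delta$. It follows that every step $s$ with $|s-t|\le2m$ is quiet and satisfies $|d^s|\le4|d^t|$.

Choose a power of two $H$ with $4|d^t|\le H\delta<8|d^t|$. Then $H\in[4N,16R/\delta]$, and the steps $t-m+1,\dots,t+2m$ form a configuration that we have excluded. ∎

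## 6. A polynomial bound for the GS method

We can now prove the main result.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, and suppose that either*

(a) *$X=R^n$, with an arbitrary decomposition into blocks; or*

(b) *some free block has at least $\beta n$ variables, where $0<\beta\le1$, and the other sets $X_i$ are arbitrary nonempty closed convex sets.*

*Let $\varepsilon,\eta\in(0,1)$ and $\kappa=n+L+R+\phi+\log(1/\varepsilon)$. Then, with probability at least $1-\eta$, every run satisfies*

$$\big|\{k:\|r(x^k)\|>\varepsilon\}\big|\le\big(\kappa\,\eta^{-1/n}\big)^C\,\varepsilon^{-2}.$$

*The constant $C$ is absolute in case (a), and depends only on $\beta$ in case (b).*

**Proof.** In case (a) put $\beta=1/20$. Then either (b) or (11) holds. Let $N\ge8n$ and $\delta\le1/(2n)$ be parameters to be chosen below. Exclude the exceptional event of Proposition 4.1 under (b), or that of Proposition 5.2 under (11). Its probability is at most $\Lambda^{O(n)}N^{-\beta n}$. Let $i^*$ be the large free block in the first situation, and any block in the second.

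Call $k$ *regular* if $k\ge K+4$ and all steps $t$ with $|t-km|\le(K+3)m$ are quiet. By Proposition 2.1, the number of indices that are not regular is at most

$$K+4+(2K+7)\,\frac{4\sqrt n\,RL_1^2}{\delta^2}\le\Lambda^{O(1)}\delta^{-2}.$$

Let $k$ be regular. By Proposition 4.1 or 5.2, every step $t$ with $(k-1)m<t\le(k+1)m$ that does not update block $i^*$ has length at most $N\delta$. For $i\ge i^*$, we have $r_i(w^{(k-1)m+i})=0$, and this point is separated from $x^k$ only by such steps. For $i<i^*$, the same is true of $w^{km+i}$. The Lipschitz continuity of $r$ then gives

$$\|r(x^k)\|\le\Lambda^{O(1)}N\delta.$$

We have thus found an absolute constant $c\geq1$ with the following property. Except with probability at most $(\Lambda^cN^{-\beta})^n$, every run satisfies $\|r(x^k)\|\le\Lambda^cN\delta$ for all but at most $\Lambda^c\delta^{-2}$ indices.

Now choose

$$N=\big(\kappa\,\eta^{-1/n}\big)^{C_1},\qquad\delta=\varepsilon/N^2,$$

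with $C_1\ge2/\beta$. Since $\kappa\ge n+2$, we have $N\ge8n$ and $\delta\le1/(2n)$. Moreover,

$$\Lambda=\kappa+2\log N\le N^{1/C_1}+2\log N,\qquad N\ge2^{C_1}.$$

Hence $\Lambda^c\le N^{\beta/2}$ if $C_1$ is large enough in terms of $\beta$ alone. For this choice,

$$(\Lambda^cN^{-\beta})^n\le N^{-\beta n/2}\le\eta,\qquad\Lambda^cN\delta\le\varepsilon,\qquad\Lambda^c\delta^{-2}\le N^5\varepsilon^{-2}.$$

The assertion follows with $C=5C_1$. ∎

Taking $\eta=2^{-n}$ and enlarging $C$ gives the bound stated in the introduction.

The theorem also gives information on the unperturbed function. Let the coefficients be uniform on $[-\sigma,\sigma]$, with $\sigma=\varepsilon/(\sqrt n\,(nR+1))$. Then $\|\nabla F-\nabla f\|\le\varepsilon$ for $|x|\le R$. Under (a) or (b), with probability at least $1-2^{-n}$, all but polynomially many (in $n,L,R,1/\varepsilon$) iterates of any run for $F$ have residual at most $2\varepsilon$ for $f$.

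Global minimization was used only to obtain (4). Theorem 6.1 therefore remains valid if the subproblems are solved by a local method, provided that it returns a critical point of the subproblem and achieves the decrease in (4).

## 7. A counterexample

We now show that neither the restriction on the constraints nor the off-diagonal entries of $Q$ can be dropped from Theorem 6.1. The example combines a slowly drifting version of Powell's cycle [12] with variables that store a binary word. The word selects a polynomial that nearly cancels the perturbation on the cycle.

**Theorem 7.1.** *There is $c>0$ such that, for every sufficiently large even $n$, there exist a decomposition into three blocks, a box $X^\square\subseteq[-3,3]^n$, and a function $f$ satisfying Assumption 1 with $R=3$ and $L=O(n^2)$, with the following property. Let $Q=Q^T$ and $v$ have arbitrary entries in $[-1,1]$, and suppose that either*

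(i) *$X=X^\square$; or*

(ii) *$X=R^n$ and $Q$ is diagonal.*

*Then there is a starting point, depending on $Q$ and $v$, from which the GS method is well defined and every generated sequence is a run with $\|r(x^k)\|\ge1$ for all $k\le2^{cn}$.*

**Proof.** Write $n=2M+6$. The variables are $a=(a_1,a_2,a_3)$, with $a_i=(s_i,z_i)\in R^2$, and $u,u'\in R^M$. The blocks are $(a_1,u)$, $(a_2,u')$ and $a_3$. The box $X^\square$ is defined by $|a|\le3$, $|u|\le1$, $|u'|\le1$. Set

$$\mu=2^{-M/200},\qquad\zeta=\mu^4,\qquad T=\lfloor1/(3\mu)\rfloor,\qquad\sigma=\gamma/n,$$

where $\gamma\in(0,1)$ is a small absolute constant. We construct $f=f_0/\sigma$, so that

$$\sigma F=f_0+h,\qquad h(x)=\sigma\big(\tfrac12x^TQx+v^Tx\big).$$

*The cycle.* For $-2\le t\le T$, let $y^t=((-1)^t,3t\mu)$. For $0\le t\le T$, let $p^t\in R^6$ have the components $y^{t-2},y^{t-1},y^t$, each placed in the position congruent to its index modulo 3. With $\psi(s)=2(|s|-1)_+^2$, define

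$$g(a)=-s_1s_2-s_2s_3-s_1s_3+\sum_{i=1}^3\big(\psi(s_i)+\psi(z_i)\big)-4\mu^2\sum_{t=0}^T(1+t\mu)\Big(1-\frac{\|a-p^t\|^2}{\mu^2}\Big)_+^2.$$

We call the terms of the last sum *wells*. Their supports are disjoint, so $\nabla g$ is Lipschitz with an absolute constant.

*The cancelling polynomials.* Let $\mathcal P$ be the set of polynomials in $a$ of degree at most two, with no constant term and with all 27 coefficients in $[-\gamma,\gamma]$. Put

$$\|P\|_*=\max_{|a|\le3}\big(|P(a)|+\|\nabla P(a)\|\big).$$

For $\omega\in\{-1,1\}^M$, the polynomial $h_\omega(a)=h(a,\omega,\omega)-h(0,\omega,\omega)$ belongs to $\mathcal P$. We claim that polynomials $P_\omega\in\mathcal P$ can be fixed so that, for every $Q$ and $v$,

$$\|P_\omega+h_\omega\|_*\le\zeta\qquad\text{for some }\omega. \tag{18}$$

Take a $\zeta/2$-net $\mathcal G$ of $\mathcal P$ with $|\mathcal G|=O(\zeta^{-27})=O(2^{0.54M})$, and draw the $P_\omega$ independently and uniformly from it. For fixed $Q,v$, the probability that $\|P_\omega+h_\omega\|_*>\zeta/2$ for all $\omega$ is at most $\exp(-2^M/|\mathcal G|)$.

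By rounding the entries, we can restrict $(Q,v)$ to $\exp(O(n^3))$ values while changing each $h_\omega$ by at most $\zeta/2$. For large $n$, the sum of the probabilities over these values is less than one. This proves the claim.

*The objective.* Let $\chi:R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\chi_\omega(u)=\prod_j\chi(\omega(j)u(j))$. Let $\theta:R^6\to R^6$ be smooth, compactly supported, and equal to the identity on $[-3,3]^6$. Define

$$f_0=g(a)+\sum_{j=1}^M\big(-u(j)u'(j)+\psi(u(j))+\psi(u'(j))\big)+\sum_\omega\chi_\omega(u)P_\omega(\theta(a)).$$

At most one $\chi_\omega$ is nonzero at any point, so $f$ satisfies Assumption 1 with $L=O(n^2)$. Let $e=h+\sum_\omega\chi_\omega\,(P_\omega\circ\theta)$. For small enough $\gamma$, in both cases (i) and (ii),

$$\Big|\frac{\partial e}{\partial x(j)}(x)\Big|\le\frac{1+|x(j)|}{10}\qquad\text{for all }x\in X\text{ and all }j. \tag{19}$$

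Every subproblem has a solution, by compactness or coercivity. Suppose that the fixed blocks have entries in $[-3,3]$ and that an updated coordinate has modulus $\lambda\ge3$. The outward derivative of $\sigma F$ in that coordinate is at least

$$4(\lambda-1)-6-(1+\lambda)/10>0.$$

Hence all entries of a block minimizer lie in $(-3,3)$.

*The stored word.* Choose $\omega$ as in (18), and start from $a=p^0$, $u=u'=\omega$. If $\omega(j)u'(j)\ge1$, then by (19) the derivative of $\sigma F$ with respect to $\lambda=\omega(j)u(j)$, at any feasible $\lambda\le1$, is at most

$$-1-4(|\lambda|-1)_++(1+|\lambda|)/10<0.$$

The same holds with $u$ and $u'$ interchanged. Therefore $\omega(j)u(j)\ge1$ and $\omega(j)u'(j)\ge1$ at all steps, and $\chi_\omega(u)=1$.

In case (i) this forces $u=u'=\omega$. In case (ii) the function $h$ is separable. In either case, each new value of $a_i$ is an interior minimizer over $[-3,3]^2$ of $g+P_\omega+h_\omega$.

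*The trajectory.* We show by induction that, after step $t\le T$, each component $a_i$ is within Euclidean distance $\zeta$ of $p_i^t$. This is true for $t=0$.

Let $t<T$, and let step $t+1$ update block $i$. If the other two components were exactly $y^{t-1}$ and $y^t$, the bilinear part of $g$ would equal 1 for all $a_i$, and only the wells at $p^t$ and $p^{t+1}$ would be met. The minimum of $g$ over $a_i$ would be attained at $y^{t+1}$. All points at distance at least $\mu/2$ from $y^{t+1}$ would have a value larger by at least $4\mu^3$.

By (18) and the induction hypothesis, the actual function differs from this one by $O(\zeta)=O(\mu^4)$ on $[-3,3]^2$. For large $n$, the new $a_i$ is therefore within $\mu/2$ of $y^{t+1}$. Its optimality condition has the form

$$\big(\psi'(s_i),\psi'(z_i)\big)+\nu\,(a_i-y^{t+1})=b,$$

where $\|b\|\le3\zeta$ and

$$\nu=16\big(1+(t+1)\mu\big)\Big(1-\frac{\|a-p^{t+1}\|^2}{\mu^2}\Big)\ge8.$$

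The convex function $\psi(s_i)+\psi(z_i)$ is minimized at $y^{t+1}$. Taking the inner product with $a_i-y^{t+1}$ thus gives $\|a_i-y^{t+1}\|\le3\zeta/8$, which completes the induction.

After step $t\le T$, consider the variable $s_i$ of the component close to $y^{t-1}$. The derivative of $\sigma F$ with respect to it is $-2(-1)^t+O(\zeta)$, and $|s_i|\le1+\zeta$. In both cases the corresponding entry of $r$ has modulus at least 1. Hence $\|r(x^k)\|\ge1$ for all $k\le T/3$, and the assertion follows. ∎

With linear perturbations alone, the number of such iterates can be infinite. Indeed, add $v^Ts$, with $|v|\le1/4$, to Powell's function

$$-s_1s_2-s_2s_3-s_1s_3+\sum_{i=1}^3(|s_i|-1)_+^2.$$

Let $\bar s$ solve $\bar s_j+\bar s_l=v_i$ for $\{i,j,l\}=\{1,2,3\}$, so that $|\bar s|\le3/8$. Start from $\bar s+\frac12(1,-1,1)$, and at step $t$ give the updated coordinate the value $\bar s_i+(-1)^t/2$. Each subproblem is convex and constant on $[-1,1]$, so this is a GS sequence. Its gradient norm is always 1.

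## 8. Concluding remarks

For unconstrained problems, a single random quadratic perturbation can replace the convexity assumptions and the proximal terms of [7], and it yields a polynomial iteration bound for any number of blocks. Theorem 7.1 shows that the coupling between blocks is essential. The bound fails when the perturbation has no such coupling, and also when constraints can absorb its effect.

We have not tried to make the exponent $C$ small, and the value given by our proof is large. We also leave open whether Theorem 6.1 holds for noncyclic orders, and whether exponential behavior under box constraints persists when the starting point is fixed before the perturbation is drawn.
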